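\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}_\beta}
\newcommand{\K}{\mathcal{K}_\beta(b)}
\newcommand{\e}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\xb}{\bar{x}_\beta}

\title{On the Tightness of the Cone Rule of Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
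Fampa and Lee recently enlarged the region of the classical 100\% rule to a
cone, and they determined when this cone contains every right-hand side for
which a given basis is feasible. Their theorem concerns interior right-hand
sides, in dimension $m\geq3$, for bases having no column along a coordinate
axis. We give a simpler proof of the full theorem, with no ratio tests and no
calculation with the entries of the basis inverse. It rests on a tightness
criterion that needs none of the three hypotheses, and on the fact that an
interior right-hand side and any two basic columns are linearly independent. The
same criterion removes the case analysis from their theorem on tridiagonal bases
for $m\geq4$, and it gives the sharp dimension threshold for every bandwidth.

\medskip
\noindent\textbf{Key words:} linear programming, sensitivity analysis, 100\%
rule, simplicial cone
\end{abstract}

\section{Introduction}\label{sec:int}

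The sensitivity report of a linear-programming solver says how far each
right-hand side coefficient can move, by itself, before the optimal basis
becomes infeasible. A user who wants to move several coefficients at once, and
who cannot see the basis, has to combine these ranges in some way. The 100\%
rule of \citet[Sec.~3.7]{BHM} combines them by convexity. The cone rule of
\citet{FL} also uses the fact that feasibility survives positive scaling, and so
it extracts a larger region from the same report.

To fix ideas, consider the standard-form problem
\begin{equation}\tag{P}
\min\{c^\top x ~:~ Ax=b,~ x\geq\zero\},
\end{equation}
with $A\in\R^{m\times n}$ of rank $m\geq2$. A basis $\beta$ selects a
non-singular $m\times m$ submatrix $A_\beta=[g^1|\cdots|g^m]$ of $A$. It is
primal feasible exactly when $b$ belongs to the simplicial cone
\[
\B:=\cone(\{g^1,\ldots,g^m\}).
\]
From $b\in\B$ and its ranges, the cone rule builds a cone $\K\subset\B$, defined
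in \S\ref{sec:rule}. We call $b$ \emph{tight} if $\K=\B$, so that the report
loses no information about primal feasibility.

The main theorem of \citet[Theorem~5.6]{FL} characterizes the bases that have a
tight interior right-hand side. Its proof, the only one that we know of, passes
through five lemmas (4.1 and 5.1--5.4 there) and makes three separate
calculations with entries of $A_\beta^{-1}$. The first uses the ratio tests to
identify a step as a lower or an upper bound. The second shows that different
extreme rays are reached along different coordinate axes, and the third gives
uniqueness. Our aim is to do without all three. The first is unnecessary once we
work with whole ranges rather than their endpoints. The other two both follow
from the fact that the planes $\spn\{b,g^j\}$ are distinct.

\medskip
\noindent\textbf{Organization and contributions.}
In \S\ref{sec:rule}, we define the two rules and discuss earlier work. In
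\S\ref{sec:general}, we prove the characterization from two short lemmas. The
first lemma is a tightness criterion for every basis and every $b\in\B$, so it
also applies in the two situations left open in \citet[\S11]{FL}: boundary
right-hand sides, and bases with a column along a coordinate axis. In
\S\ref{sec:tri}, we reprove the tridiagonal theorem of Fampa and Lee, and we
show that a full band of width $k$ on each side of the diagonal excludes
tightness once $m\geq k+3$, which is best possible. In \S\ref{sec:conc}, we
mention some remaining questions. No result of \citet{FL} is assumed in our
proofs.

\medskip
\noindent\textbf{Notation.}
We keep the symbols of \citet{FL}. The standard unit vectors are
$\e_1,\ldots,\e_m$, their sum is $\e$, and vector inequalities are read
entrywise. A \emph{coordinate direction} is a non-zero multiple of some $\e_i$.
We put $H:=A_\beta^{-1}=[h^1|\cdots|h^m]$ and $\xb:=Hb$, and we call $b$
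\emph{interior} if $\xb>\zero$. Signs take values in $\{-1,0,1\}$, and
$\subset$ allows equality. From polyhedral theory, we need only that a finitely
generated cone is closed, and that the ray of $g^j$ is \emph{extreme} in $\B$:
if a sum of vectors of $\B$ lies on that ray, then so does each summand.

\section{The 100\% rule and the cone rule}\label{sec:rule}

Fix $b\in\B$. For $i=1,\ldots,m$, the $i$-th \emph{chord} through $b$ is
\[
C_i:=\B\cap(b+\R\e_i)=\{b+t\e_i ~:~ t\in\R,~ L_i\leq t\leq U_i\}.
\]
This equation defines the bounds $L_i\in[-\infty,0]$ and $U_i\in[0,+\infty]$
that the solver reports. Because $\B$ contains no line, each chord is a closed
segment (possibly a point) or a closed half-line. Let $V$ be the set of
endpoints of the chords, namely the points $b+L_i\e_i$ and $b+U_i\e_i$ given by
the finite bounds. Let $W$ be the set of directions of the unbounded chords,
namely $-\e_i$ when $L_i=-\infty$ and $\e_i$ when $U_i=+\infty$.

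The 100\% rule certifies the right-hand sides in $\conv(V)+\cone(W)$. The cone
rule certifies those in the closed conical hull of that region, which is
\[
\K:=\cone(V\cup W).
\]
Each $w\in W$ is the limit of the points $(b+tw)/t\in\B$ as $t\to\infty$, so
$V\cup W\subset\B$. Thus $\K$ is a closed convex cone, and
\begin{equation}\label{eq:sandwich}
C_1\cup\cdots\cup C_m\ \subset\ \K\ \subset\ \B.
\end{equation}
We will not need formulas for $L_i$ and $U_i$.

\medskip
\noindent\textbf{Some related literature.}
\citet{Cai} extend the 100\% rule to changes in all the data of a linear
program, and \citet{Wendell} treats simultaneous changes by a different method,
the tolerance approach. The cone rule, the question of its tightness, and the
statements of Theorems~\ref{thm:main} and~\ref{thm:tri} are due to \citet{FL}.
We keep their observation that, under tightness, each extreme ray of $\B$
carries a generator of $\K$ (their Lemma~5.3). The planes $\spn\{g^j,\e_i\}$
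appear in their Theorem~6.3, where they show that tight right-hand sides are
rare, and their Remark~8.4 compares the support of $b$ with that of each column.
The geometry behind Lemma~\ref{lem:planes} is classical. In projective terms,
the simplex of the $g^j$ and the simplex of the $\e_i$ are in perspective from
the point $b$, as in the theorem of Desargues; see \citet{Bell} for higher
dimensions, and \citet[Proposition~16]{Kuleshov} for a description of
perspective frames by linear relations similar to \eqref{eq:crit}. We use no
theorem from that subject.

\section{Tightness in general dimension $m$}\label{sec:general}

Our first lemma places no restriction on the basis, the dimension, or the
position of $b$ in $\B$.

\begin{lemma}\label{lem:crit}
A right-hand side $b\in\B$ is tight if and only if, for each $j=1,\ldots,m$,
there are an index $\tau(j)$ and real numbers $\alpha_j,\gamma_j$ with
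\begin{equation}\label{eq:crit}
g^j=\alpha_jb+\gamma_j\e_{\tau(j)},\qquad \alpha_j\geq0.
\end{equation}
\end{lemma}

\begin{proof}
($\Rightarrow$) The vector $g^j$ is a non-negative combination of vectors of
$V\cup W\subset\B$. Its ray is extreme, so it is a positive multiple of one of
them, and this gives \eqref{eq:crit}.

($\Leftarrow$) For $\epsilon>0$, the point
$(g^j+\epsilon b)/(\alpha_j+\epsilon)$ lies in $\B$ and on the line
$b+\R\e_{\tau(j)}$, hence on a chord. By \eqref{eq:sandwich},
$g^j+\epsilon b\in\K$. Letting $\epsilon\to0$ gives $g^j\in\K$, for every $j$.
\end{proof}

For interior $b$, the planes through $b$ and the columns supply everything else.

\begin{lemma}\label{lem:planes}
Suppose that $m\geq3$, that $b$ is interior, and that \eqref{eq:crit} holds for
every $j$. Then $\tau$ is a permutation. If also $\alpha_1,\alpha_2>0$, then
\begin{equation}\label{eq:center}
\R b=\spn\{g^1,\e_{\tau(1)}\}\cap\spn\{g^2,\e_{\tau(2)}\}.
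\end{equation}
\end{lemma}

\begin{proof}
For $j\neq k$, the vectors $b,g^j,g^k$ are linearly independent, because $b$ has
a positive coefficient on a third column. So the planes $P_j:=\spn\{b,g^j\}$
meet pairwise in exactly the line $\R b$. By \eqref{eq:crit},
$P_j=\spn\{b,\e_{\tau(j)}\}$, so $\tau$ is injective. When $\alpha_j>0$,
\eqref{eq:crit} also gives $P_j=\spn\{g^j,\e_{\tau(j)}\}$, whence
\eqref{eq:center}.
\end{proof}

The characterization is these two lemmas, rewritten in terms of $H$.

\begin{theorem}[Fampa and Lee, Theorem 5.6]\label{thm:main}
Suppose that $m\geq3$ and that none of $g^1,\ldots,g^m$ is a coordinate
direction. The following are equivalent.
\begin{itemize}
\item[(a)] Some interior right-hand side is tight.
\item[(b)] There are a permutation $\tau$ and vectors $\xb>\zero$, $\mu>\zero$
and $\theta$ in $\R^m$ such that
\begin{equation}\label{eq:H}
\xb+\theta_{\tau(j)}h^{\tau(j)}=\mu_j\e_j\qquad(j=1,\ldots,m).
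\end{equation}
\item[(c)] For some $\xb>\zero$ and $\mu>\zero$, the columns of $H$ are, in some
order, non-zero multiples of the vectors $\mu_j\e_j-\xb$ $(j=1,\ldots,m)$.
\end{itemize}
Moreover, for any data as in (b), the right-hand side $b:=A_\beta\xb$ is tight;
the step $\theta_{\tau(j)}$ equals $L_{\tau(j)}$ or $U_{\tau(j)}$, and it takes
$b$ along $\e_{\tau(j)}$ to the ray of $g^j$; and $\tau$ determines $\xb$ up to
a positive factor.
\end{theorem}

\begin{proof}
With $b=A_\beta\xb$, multiplication by $A_\beta$ shows that \eqref{eq:H} is
equivalent to
\[
b+\theta_{\tau(j)}\e_{\tau(j)}=\mu_jg^j.
\]
This is \eqref{eq:crit} with $\alpha_j=1/\mu_j>0$ and
$\gamma_j=\theta_{\tau(j)}/\mu_j$. So (b) makes $b$ tight, by
Lemma~\ref{lem:crit}. Conversely, a tight interior $b$ satisfies
\eqref{eq:crit}, where $\alpha_j>0$ because $g^j$ is not a coordinate direction,
and $\tau$ is a permutation by Lemma~\ref{lem:planes}. Thus (a) and (b) are
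equivalent.

An interior $b$ is not on the ray of $g^j$, so $\theta_{\tau(j)}\neq0$, and (c)
is (b) solved for the columns of $H$. The point $\mu_jg^j$ is an endpoint of
$C_{\tau(j)}$: otherwise it would lie strictly between $b$ and another point of
$\B$, and extremality would put $b$ on its ray. Finally, by \eqref{eq:center},
$\tau$ determines $\R b$, and hence the positive vector $\xb$ up to a positive
factor.
\end{proof}

\begin{remark}\label{rem:general}
In matrix form, Lemma~\ref{lem:crit} says that $b\in\B$ is tight exactly when
\[
A_\beta=b\,\alpha^\top+D,
\]
with $\alpha\geq\zero$ and with at most one non-zero entry in each column of
$D$. This shows what the hypotheses of Theorem~\ref{thm:main} do. Interiority,
with $m\geq3$, places the non-zero entries of $D$ in different rows, and
excluding coordinate directions makes $\alpha$ positive. A column that is a
coordinate direction, such as a slack column, satisfies \eqref{eq:crit} with
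$\alpha_j=0$ and imposes no condition. So, for an arbitrary basis,
\emph{$b\in\B$ is tight if and only if each column with two or more non-zero
entries has a positive multiple that differs from $b$ in at most one entry.}
\end{remark}

\begin{example}
The instance in \citet[Remark~7.6]{FL} has
\[
A_\beta=\frac15\begin{pmatrix}3&-2&0\\1&1&0\\1&1&5\end{pmatrix},
\qquad b=(0,1,1)^\top=2g^1+3g^2.
\]
It falls outside Theorem~\ref{thm:main} on two counts: $b$ is on the boundary of
$\B$, and $g^3$ is a coordinate direction. Lemma~\ref{lem:crit} still applies,
and the equations $5g^1=b+3\e_1$, $5g^2=b-2\e_1$ and $g^3=\e_3$ show that $b$ is
tight.
\end{example}

\section{Tridiagonal bases}\label{sec:tri}

For tridiagonal bases with $m\geq4$, Fampa and Lee sort the rays according to
whether $\tau(j)=j$, intersect the supports of the columns in one class, and
then work through the resulting cases. It is enough to compare the first column
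with the last.

\begin{lemma}\label{lem:sign}
Suppose that no column of $A_\beta$ is a coordinate direction, and that $b\in\B$
is tight, with $\tau$ as in \eqref{eq:crit}. Then $\sign g^j_i=\sign b_i$
whenever $i\neq\tau(j)$. In particular, any two columns differ in sign in at
most two rows.
\end{lemma}

\begin{proof}
We have $\alpha_j>0$ and $g^j_i=\alpha_jb_i$ for $i\neq\tau(j)$. So $g^j$ and
$g^k$ agree in sign outside rows $\tau(j)$ and $\tau(k)$.
\end{proof}

\begin{theorem}[Fampa and Lee, Theorem 8.2]\label{thm:tri}
Suppose that $(A_\beta)_{ij}\neq0$ exactly when $|i-j|\leq1$.
\begin{itemize}
\item[(a)] For $m\geq4$, no $b\in\B$ is tight.
\item[(b)] For $m=3$ and
$A_\beta=\begin{pmatrix}d_1&p&0\\q&d_2&r\\0&s&d_3\end{pmatrix}$, some interior
$b$ is tight if and only if
\[
\text{\rm(i)}~~pq\,d_3=rs\,d_1,\qquad
\text{\rm(ii)}~~p/d_1>0,~~s/d_3>0,\qquad
\text{\rm(iii)}~~d_1d_2/(pq)<1.
\]
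The tight interior right-hand sides are then the positive multiples of
$(p,\,pq/d_1,\,s)^\top$, and the rays of $g^1,g^2,g^3$ are reached along
$\e_3,\e_2,\e_1$, in that order.
\item[(c)] For $m=2$, some $b\in\B$ is tight.
\end{itemize}
\end{theorem}

\begin{proof}
No column is a coordinate direction, so Lemma~\ref{lem:sign} applies.

(a) The columns $g^1$ and $g^m$ have the disjoint supports $\{1,2\}$ and
$\{m-1,m\}$, so they differ in sign in four rows.

(b) Let $b$ be interior and tight. As $\tau$ is a permutation, the two entries
of row $i$ outside column $\tau^{-1}(i)$ have equal signs. The rows $(d_1,p,0)$
and $(0,s,d_3)$ therefore force $\tau(3)=1$ and $\tau(1)=3$, leaving
$\tau(2)=2$. For this $\tau$, with $b$ scaled so that $\alpha_2=1$,
\eqref{eq:crit} amounts to
\[
(d_1,q)=\alpha_1(b_1,b_2),\qquad (p,s)=(b_1,b_3),\qquad
(r,d_3)=\alpha_3(b_2,b_3),\qquad \alpha_1,\alpha_3>0.
\]
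These equations give $\alpha_1=d_1/p$, $\alpha_3=d_3/s$ and
$b_2=pq/d_1=rs/d_3$. So the system is solvable exactly under (i) and (ii), and
then $b=(p,\,pq/d_1,\,s)^\top$.

By Lemma~\ref{lem:crit}, it remains to show that, under (i) and (ii), this $b$
is interior exactly when (iii) holds. Put $u:=d_1d_2/(pq)$ and
$w:=(p/d_1)g^1+(s/d_3)g^3$. Then $w=b+b_2\e_2$ and $g^2=b-(1-u)b_2\e_2$, so
\[
(2-u)\,b=g^2+(1-u)\,w.
\]
The right side is non-zero, so $u\neq2$. The coefficients of $b$ on
$g^1,g^2,g^3$ are thus all positive exactly when $2-u>0$ and $1-u>0$, that is,
when $u<1$.

(c) All entries of $A_\beta$ are non-zero, so \eqref{eq:crit} holds for $j$ as
soon as $b$ and $g^j$ agree in sign in one coordinate. If $g^1$ and $g^2$ agree
in sign in some coordinate, take any $b$ on the segment joining them. Otherwise
both coordinates change sign along that segment, at different points because the
segment misses $\zero$. Take $b$ strictly between those two points.
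\end{proof}

The argument for (a) works for wider bands. \citet[Remark~8.9]{FL} report that
bandwidth $k$ excludes tightness when $m>2k+1$, and also when $(k,m)=(2,5)$. The
exact threshold is as follows.

\begin{proposition}\label{prp:band}
Let $k\geq1$, and consider the bases with $(A_\beta)_{ij}\neq0$ exactly when
$|i-j|\leq k$. If $m\geq k+3$, then none of them has a tight right-hand side. If
$m=k+2$, then one of them has a tight interior right-hand side.
\end{proposition}

\begin{proof}
Let $m\geq k+3$. In rows $1$ and $2$, the column $g^1$ is non-zero and $g^m$ is
zero, and in rows $m-1$ and $m$ the reverse holds. Lemma~\ref{lem:sign} excludes
tightness.

For $m=k+2$, only the entries $(1,m)$ and $(m,1)$ must vanish. Adapting
\citet[Example~6.5]{FL}, take $g^1:=\e-\e_m$, $g^m:=\e-\e_1$, and
$g^j:=\e-\frac12\e_j$ for $1<j<m$. Then
\[
g^1+g^m+2\sum_{1<j<m}g^j=(2m-3)\,\e.
\]
The span of the columns contains $\e$, hence every $\e_i$, so $A_\beta$ is
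non-singular. The same identity shows that $b:=\e$ is interior, and it is tight
by Lemma~\ref{lem:crit}.
\end{proof}

With $k=1$, this construction satisfies (i)--(iii). So we also recover the last
assertion of \citet[Theorem~8.2]{FL}: tightness occurs among the bases of
Theorem~\ref{thm:tri} precisely in the dimensions $m\leq3$.

\section{Looking forward}\label{sec:conc}

The proof of Lemma~\ref{lem:crit} applies to any pointed polyhedral cone, with
the $g^j$ generating its extreme rays. This suggests trying it on changes in the
objective vector. The cone of objective vectors for which $\beta$ is dual
feasible contains the row space of $A$, so one would first pass to the quotient
by that space; we have not pursued this.

Two other questions seem natural. Lemma~\ref{lem:sign} restricts the sign
patterns of bases that admit a tight right-hand side, and it would be good to
have the complete list of such patterns, allowing slack columns and boundary
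right-hand sides. Also, our arguments concern exact equality only. We do not
know how to turn an approximate solution of \eqref{eq:crit} into a useful lower
bound on the solid-angle fraction of $\B$ that the cone rule captures, a
quantity studied by \citet{FL}.

\end{document}
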